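# Sharp local convergence orders for the Engelke–Kanzow smoothing method for linear programs

Claude

*Autonomous unpublished manuscript*

**Summary.** Engelke and Kanzow proved that their predictor-corrector smoothing method, based on the minimum function, converges quadratically if it generates an infinite sequence tending to a strictly complementary solution. They asked whether this remains true for the Fischer–Burmeister function. We study the order of convergence under the same assumption. For the minimum function and a constant centering parameter σ, the order is exactly five if σ = 1/2 and exactly four otherwise, on every linear program. For the Fischer–Burmeister function it is either exactly two or at least four, which answers the question. The worst case depends on the arithmetic of the parameters. For every rational backtracking factor, the order is at least four for all but countably many constant σ. For a dense set of σ and wide neighbourhoods, however, we construct linear programs and starting points with order exactly two.

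*Mathematics Subject Classification:* 65K05, 90C05

## 1 Introduction

Consider the linear program

$$\min\ c^Tx\quad\text{s.t.}\quad Ax=b,\ x\ge0,$$

where $A\in\mathbb R^{m\times n}$ has full row rank, and its optimality conditions

$$A^T\lambda+s=c,\qquad Ax=b,\qquad x\ge 0,\ s\ge0,\ x^Ts=0.\tag{1}$$

Smoothing methods replace the complementarity conditions by $\varphi_\tau(x_i,s_i)=0$ and apply Newton's method while driving $\tau$ to zero. The usual choices are the smoothed minimum function and the smoothed Fischer–Burmeister function [7, 10],

$$\varphi^{\min}_\tau(a,b)=a+b-\sqrt{(a-b)^2+4\tau^2},\qquad \varphi^{FB}_\tau(a,b)=a+b-\sqrt{a^2+b^2+2\tau^2}.$$

The method of Engelke and Kanzow [5] combines the corrector of Burke and Xu [2] with a predictor that goes back to Chen, Qi and Sun [3]. It has a neighbourhood width $\beta$, a backtracking factor $\rho$ and centering parameters $\sigma_k$. Its local theory rests on the following assumption.

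**(A)** *The method generates an infinite sequence $w^k=(x^k,\lambda^k,s^k)$ converging to a solution $w^*$ of (1) with $x^*+s^*>0$.*

The solution need not be unique. Theorem 3.8 of [5] states that, under (A), with $\varphi^{\min}$ and $\beta>2\sqrt n$, the predictor is eventually accepted and $\tau_{k+1}=O(\tau_k^2)$. The case of $\varphi^{FB}$ is left open there, although the computations in [5] use this function, with $\rho=0.9$ and $\sigma_k\equiv1/2$.

We show how far the exponent 2 can be improved. Under (A), for every $\beta>0$ and constant $\sigma_k\equiv\sigma$, we obtain the following Q-orders for $\tau_k$.

| Function | Parameters | Order on every linear program |
|---|---|---|
| $\varphi^{\min}$ | $\sigma=1/2$ | exactly 5 |
| $\varphi^{\min}$ | $\sigma\ne1/2$ | exactly 4 |
| $\varphi^{FB}$ | arbitrary | exactly 2 or at least 4 |
| $\varphi^{FB}$ | $\rho$ rational, $\sigma$ outside a countable set | at least 4 |
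| $\varphi^{FB}$ | $\rho=0.9$, $\sigma=1/2$ | exactly 4 |

The exceptional set cannot be removed. Suppose that $\sigma\neq1/2$, that $\log(1-\sigma\rho)/\log\rho$ is rational, and that $\beta$ is large. We construct a run with $\varphi^{FB}$ that satisfies (A) and has order exactly two. In this run the predictor jumps a fixed distance along the optimal face, and a damped corrector jumps back.

Superlinear convergence of smoothing methods to nonisolated solutions was established by Tseng [12]. Later results for related methods [6, 9] give orders up to two, and the recent work [4] concerns the global complexity of a different smoothing method. We know of no earlier result beyond order two, and of no lower bound under (A), for the method of [5]. Lemma 2.2 below is an orthogonality estimate of a kind familiar from [12, 13].

Section 2 states the algorithm and its local form. Section 3 treats the minimum function and proves the dichotomy for $\varphi^{FB}$. Section 4 constructs the examples of order two, and Section 5 excludes them for nonresonant parameters. Section 6 contains some final remarks.

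Products, quotients and powers of vectors are componentwise, and a scalar added to a vector is added to each component. The norm $\|\cdot\|$ is Euclidean. We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ if also $b\lesssim a$. Constants may depend on the problem and the run, but not on $k$. The set of integer powers of $\rho$ is $\rho^{\mathbb Z}$.

## 2 The algorithm and its local form

Let $\theta(w,\tau)$ have the components $\varphi_\tau(x_i,s_i)$. Let $\mathcal N$ be the set of $(w,\tau)$ such that $\tau>0$, $w$ satisfies the linear equations in (1), and $\|\theta(w,\tau)\|\le\beta\tau$. All directions below satisfy $A\Delta x=0$ and $A^T\Delta\lambda+\Delta s=0$.

**Algorithm 2.1** ([5]). Choose $(w^0,\tau_0)\in\mathcal N$, $\rho\in(0,1)$ and $0<\sigma_{\min}\le\sigma_{\max}<1$. For $k=0,1,\dots$, stop if $w^k$ solves (1), and otherwise perform the following steps.

*Predictor.* Solve $\theta_w(w^k,\tau_k)\Delta w=-\theta(w^k,0)$. Stop if $w^k+\Delta w$ solves (1). Let $\ell_k+1$ be the first $j\ge0$ with $(w^k+\Delta w,\rho^j\tau_k)\notin\mathcal N$. If $\ell_k\ge1$, accept the step and put $(\hat w^k,\hat\tau_k)=(w^k+\Delta w,\rho^{\ell_k}\tau_k)$. Otherwise put $(\hat w^k,\hat\tau_k)=(w^k,\tau_k)$.

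*Corrector.* Choose $\sigma_k\in[\sigma_{\min},\sigma_{\max}]$ and solve $\theta_w\Delta w-\sigma_k\hat\tau_k\theta_\tau=-\theta$ at $(\hat w^k,\hat\tau_k)$. Let $t_k$ be the largest of $1,\rho,\rho^2,\dots$ for which

$$(w^{k+1},\tau_{k+1}):=(\hat w^k+t_k\Delta w,\ (1-\sigma_kt_k)\hat\tau_k)\in\mathcal N.$$

For both functions the algorithm is well defined, and (A) implies $\tau_k\to0$; see [5, Lemma 3.1, Theorem 3.5 and the end of Sect. 3]. Note that $\tau_{k+1}\asymp\hat\tau_k$.

Fix a strictly complementary solution $w^*$. Put $(z_i,e_i)=(x_i,s_i)$ if $x_i^*>0$, and $(z_i,e_i)=(s_i,x_i)$ otherwise. Then $z^*>0$ and $e^*=0$. The admissible directions $(\Delta z,\Delta e)$ form a subspace $L$ on which $\Delta z^T\Delta e=0$.

For $z$ in a compact subset of the positive orthant and small $e,\tau$, we have

$$\theta=\kappa e+O(\|e\|^2+\tau^2),\tag{2}$$

where $\kappa=2$ for $\varphi^{\min}$ and $\kappa=1$ for $\varphi^{FB}$. We call a sequence in $\mathcal N$ *regular* if $z$ stays in such a compact set and $\tau\to0$. Since $\theta_i$ increases with $e_i$, (2) then gives $e=O(\tau)$. Under (A), the sequence $(w^k,\tau_k)$ is regular. The estimates in this section are uniform for $z$ in a given compact set.

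We next solve the Newton equations for $e^+:=e+\Delta e$. For $\varphi^{\min}$, define $u,v>0$ by $u-v=z-e$ and $uv=\tau^2$. Then $\theta=2(e-v)$ and $(\theta_z,\theta_e,\theta_\tau)=(2v,2u,-4\tau)/(u+v)$. For $z>e$, the predictor and corrector equations become, respectively,

$$e^+=-\frac{\tau^2}{u^2}(\Delta z+e),\tag{3}$$

$$e^+=-\frac{\tau^2}{u^2}\big(\Delta z+e-v-(1-2\sigma)u\big).\tag{4}$$

Along a regular sequence, $u\asymp1$ and $v=O(\tau^2)$.

For $\varphi^{FB}$, let $r=(z^2+e^2+2\tau^2)^{1/2}$ and $r_0=(z^2+e^2)^{1/2}$. Then $(\theta_z,\theta_e,\theta_\tau)=(r-z,r-e,-2\tau)/r$, and the two equations are

$$(r-e)e^+=-\frac{e^2+2\tau^2}{r+z}\Delta z-e^2\Big(1-\frac r{r_0+z}\Big),$$

$$(r-e)e^+=-\frac{e^2+2\tau^2}{r+z}(z+\Delta z)+2(1-\sigma)\tau^2.$$

Put $y=e/\tau$, $d=\Delta z/z$ and $\gamma=4\sigma-2\in(-2,2)$. If $z>0$, $y$ is bounded and $\tau/z\to0$, these equations read

$$-2ze^+/\tau^2=(1+o(1))(2+y^2)d+(1+o(1))y^2,\tag{5}$$

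$$-2ze^+/\tau^2=(1+o(1))(2+y^2)d+y^2+\gamma+o(1).\tag{6}$$

Each $o(1)$ is an analytic function of $y$ and $\tau/z$ that vanishes at $\tau/z=0$. All four equations are covered by the following estimate.

**Lemma 2.2** *Along a regular sequence, let $(\Delta z,\Delta e)\in L$ and $e^+=-\tau^2(G\Delta z+g)$, where $G$ is a positive vector with components $\asymp1$. Then $\|\Delta z\|\lesssim\|e\|+\|g\|$ and $\|e^+\|\lesssim\tau^2(\|e\|+\|g\|)$.*

*Proof.* Since $(z-z^*,e)\in L$, there is $\zeta$ with $(\zeta,e)\in L$ and $\|\zeta\|\lesssim\|e\|$. Then $(\zeta+\Delta z,e^+)\in L$, so

$$(\zeta+\Delta z)^Te^+=0.\tag{7}$$

Hence $\|\Delta z\|^2\lesssim\|\Delta z\|(\|\zeta\|+\|g\|)+\|\zeta\|\|g\|$, which gives both bounds. □

The next result describes the two backtracking procedures.

**Lemma 2.3**

(a) *Suppose that $\tau\to0$ and that the predictor's trial points satisfy $0<z+\Delta z\asymp1$ and $0\ne e^+=o(\tau)$. Then the predictor is eventually accepted, and*
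$$\rho\beta-o(1)\le\kappa\|e^+\|/\hat\tau\le\beta+o(1).$$

(b) *Along a regular sequence, the corrector satisfies $\Delta z=O(1)$ and $e^+=O(\tau^2)$. Fix $t=\rho^j$ and $\delta>0$. For small $\tau$, the stepsize $t$ passes the test if $z+t\Delta z\ge\delta$, and fails if a component of $z+t\Delta z$ is at most $-\delta$. In particular, the stepsizes are bounded away from zero.*

*Proof.* (a) By (2), the norm of $\theta$ at the trial point with parameter $\tau'\le\tau$ is $(\kappa+o(1))\|e^+\|+o(\tau')$. So $j=0$ and $j=1$ pass the test. Now use that $\hat\tau$ passes and $\rho\hat\tau$ fails.

(b) The bounds follow from Lemma 2.2. If $z+t\Delta z\ge\delta$, then by (2) the new value of $\theta$ is $(1-t)\theta+O(\tau^2)$. Its norm is at most $(1-t)\beta\tau+O(\tau^2)\le(1-\sigma t)\beta\tau$. If a component is at most $-\delta$, the new value of $\theta$ is bounded away from zero. □

## 3 Orders of convergence

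We begin with the minimum function. The lower bounds in the following theorem hold for every run satisfying (A).

**Theorem 3.1** *Let Algorithm 2.1 use $\varphi^{\min}$ and satisfy (A). Then the predictor is eventually accepted, and $\tau_{k+1}=O(\tau_k^4)$. Moreover,*

(a) *if $\liminf|\sigma_k-1/2|>0$, then $\tau_{k+1}\asymp\tau_k^4$;*

(b) *if $\sigma_k\equiv1/2$, then $\tau_{k+1}\asymp\tau_k^5$.*

*Proof.* For the predictor, (3) and Lemma 2.2 give $\|\Delta z\|\lesssim\|e\|$ and $\|e^+\|\lesssim\tau^2\|e\|$. Since $\Delta z^Te=\Delta z^Te^+$, we also have

$$\|e\|^2=e^T(\Delta z+e)-\Delta z^Te^+\lesssim\|e\|\,\|e^+\|/\tau^2.$$

By Lemma 2.3(a), the step is eventually accepted, $\hat z^k\to z^*$, and

$$\tau_{k+1}\asymp\hat\tau_k\asymp\|\hat e^k\|\asymp\tau_k^2\|e^k\|.\tag{8}$$

For the corrector, $t_k\Delta z=z^{k+1}-\hat z^k\to0$ and $t_k\gtrsim1$. Hence $\Delta z\to0$, and Lemma 2.3(b) gives $t_k=1$ for large $k$. Thus $e^{k+1}$ is given by (4) and is $O(\hat\tau_k^2)$. With (8) this proves $\tau_{k+1}=O(\tau_k^4)$.

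In case (a), the term $(1-2\sigma_k)u$ dominates in (4). So $\|e^{k+1}\|\asymp\tau_{k+1}^2$, and (8) gives the claim.

In case (b), Lemma 2.2 gives $\Delta z=O(\hat\tau)$ and $e^+=O(\hat\tau^3)$. Conversely,

$$\hat\tau^2\asymp\|\hat e\|^2=\hat e^T(\Delta z+\hat e-v)-\Delta z^Te^++\hat e^Tv\lesssim\|e^+\|/\hat\tau+\hat\tau^3.$$

Hence $\|e^{k+1}\|\asymp\tau_{k+1}^3$, and (8) applies again. □

For $\varphi^{FB}$, the term $y^2$ in (5) can produce a long predictor step arbitrarily close to $w^*$. Nevertheless, the question in [5] has a positive answer.

**Theorem 3.2** *Let Algorithm 2.1 use $\varphi^{FB}$ and satisfy (A). Then the predictor is eventually accepted, $(\hat w^k,\hat\tau_k)$ is regular for large $k$, and one of the following holds.*

(a) *Eventually $t_k=1$, and $\tau_{k+1}=O(\tau_k^4)$. If $\sigma_k\ge1/2$ for all $k$, then $\tau_{k+1}\asymp\tau_k^4$.*

(b) *Eventually $t_k<1$, $\|\hat z^k-z^k\|\gtrsim1$, and $\tau_{k+1}\asymp\tau_k^2$.*

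*Proof.* Let $\delta>0$ be small and $k$ large, and suppose that $\|\hat z^k-z^k\|\le\delta$. This includes the case of a rejected predictor. By Lemma 2.3(b), $t_k\ge \bar t>0$ with $\bar t$ independent of $\delta$. The corrector direction therefore satisfies $\|\Delta z\|\le2\delta/\bar t$. For small $\delta$ this forces $t_k=1$, and hence $e^{k+1}=O(\tau_{k+1}^2)$.

In the next predictor step we then have $y^2=O(\tau^2)$. By (5) and Lemma 2.2, $\Delta z=O(\tau^2)$ and $e^+=O(\tau^4)$. This step is accepted and again moves $z$ by at most $\delta$. Induction and Lemma 2.3(a) give the first sentence of (a).

Suppose in addition that $\sigma_k\ge1/2$. In (6) we have $d\to0$, $\gamma\ge0$ and $\|y\|\gtrsim1$. Hence every accumulation point $\bar e$ of $e^k/\tau_k^2$ satisfies $\bar e\le0$ and $\bar e\ne0$. If $\hat e^k=o(\tau_k^4)$ on a subsequence, then (5) gives, on a further subsequence,

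$$\Delta z/\tau^2\to-z^*\bar e^2/2,\qquad \Delta e/\tau^2\to-\bar e.$$

Orthogonality yields $\sum z_i^*\bar e_i^3=0$, a contradiction. This proves (a).

It remains to treat the case that $\|\hat z^k-z^k\|>\delta$ for all large $k$. Then the predictor is accepted, and Lemma 2.2 gives $\hat z^k=O(1)$ and $\hat e^k=O(\tau_k^2)$. We first show regularity. Pass to a subsequence on which $\hat z^k$ converges. The limit is nonnegative because $\theta\to0$.

Suppose that $\hat z_i\to0$. The $i$th corrector equation, multiplied by $t_k$, gives

$$\theta_z\,(z_i^{k+1}-\hat z_i)+\theta_e\,(e_i^{k+1}-\hat e_i)=O(\hat\tau).$$

Since $\theta_e$ is bounded and $e^{k+1}=O(\hat\tau)$, it follows that

$$\frac{\hat e_i^2+2\hat\tau^2}{2r_i^2}\le\theta_z=1-\frac{\hat z_i}{r_i}\lesssim\hat\tau+|\hat e_i|.$$

Thus $\hat z_i/r_i\to1$ and $\hat\tau+|\hat e_i|\lesssim r_i^2=o(\hat z_i)$. Consequently $\theta_i=\hat e_i+o(\hat\tau+|\hat e_i|)$, so $\hat e_i=O(\hat\tau)$.

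Therefore (6) holds in all components. In (7) we have $\zeta/\hat z\to0$, so

$$\sum_j(d_j+o(1))\big((1+o(1))(2+y_j^2)d_j+O(1)\big)=0.$$

This gives $d=O(1)$. But then $z_i^{k+1}=\hat z_i(1+t_kd_i)\to0$, contradicting $z^*>0$. Hence $(\hat w^k,\hat\tau_k)$ is regular.

If $t_k=1$ for a large $k$, then $e^{k+1}=O(\tau_{k+1}^2)$ and the next predictor step is short. So $t_k<1$ eventually, and the stepsize $t_k/\rho$ fails the test. By Lemma 2.3(b), some component of $\hat z^k+(z^{k+1}-\hat z^k)/\rho$ is at most $o(1)$. In that component the predictor has $d_i\ge\rho/(1-\rho)-o(1)$, and (5) gives $|\hat e_i^k|\gtrsim\tau_k^2$. By Lemma 2.3(a), $\hat\tau_k\asymp\|\hat e^k\|\asymp\tau_k^2$. □

**Example 3.3** Consider $\min x_2$ subject to $x_1=1$, $x\ge0$. Here $z\equiv(1,1)$, so $\Delta z=0$. Let $\sigma$ be constant, $\rho\beta>2$, $\tau_0$ small and $e^0\ne0$. For $\varphi^{FB}$, Lemma 2.3(a) shows that some $y_i^2$ in (6) exceeds 2. Hence $\|e^k\|\asymp\tau_k^2$ for $k\ge1$, and (5) gives $\tau_{k+1}\asymp\tau_k^4$. For $\varphi^{\min}$, (3) and (4) likewise show that $e$ never vanishes. Thus (A) occurs for all $\sigma$ and $\rho$, and the exponent 4 in Theorem 3.2(a) cannot be raised for any of them.

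## 4 Linear programs with order two

From now on the algorithm uses $\varphi^{FB}$ and $\sigma_k\equiv\sigma$. We first describe alternative (b) by a system in which $\tau$ no longer appears.

Let a vector $z^*>0$ and a subspace $H\subset\mathbb R^n$ be given. For $y\in\mathbb R^n$, define $d=d(y)$ and $f=f(y)$ by

$$d\in H,\qquad f:=y^2+(2+y^2)d\ \perp\ H.\tag{9}$$

Thus $d$ is the projection of $-y^2/(2+y^2)$ onto $H$ with weights $2+y^2$. Put $p=1+d$ and $q=d/p$. The *limit system* for sequences $y_k\in\mathbb R^n$, $\mu_k>0$ and $t_k\in\{\rho,\rho^2,\dots\}$ is

$$y_{k+1}=\chi_k\hat y_k,\qquad\text{where}\quad\hat y_k=-\mu_kf_k/z^*,\quad\chi_k=\frac{1-t_k}{1-\sigma t_k},\tag{10}$$

$$\big[(2+\hat y_k^2)q_k-t_k(\hat y_k^2+\gamma)\big]/p_k\ \perp\ H,\tag{11}$$

$$\mu_{k+1}/\mu_k\in(1-\sigma t_k)\rho^{\mathbb Z}.\tag{12}$$

We require of a solution that $d_k\ne0$ and that no component of $p_k$ vanishes.

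**Lemma 4.1** *Suppose that alternative (b) of Theorem 3.2 holds, and let $H=\{h:(z^*h,0)\in L\}$. Then the limit system has a solution indexed by $k\in\mathbb Z$ with $\mu_k\asymp1$ and $t_k\gtrsim1$.*

*Proof.* Along the run put $y_k=e^k/\tau_k$ and $\mu_k=\tau_k^2/(2\hat\tau_k)\asymp1$. Then $\mu_{k+1}/\mu_k=(1-\sigma t_k)\rho^{2\ell_k-\ell_{k+1}}$. These ratios and the $t_k$ take finitely many values.

Orthogonality on $L$ gives $z^*e\perp H$ at every point satisfying the linear equations. Since $\Delta e\to0$, the predictor's relative step $\Delta z/z$ lies within $o(1)$ of $H$. Thus (5) gives (9) and $\hat e^k/\hat\tau_k=\hat y_k$, up to errors $o(1)$.

The corrector's relative direction is $(z^{k+1}-\hat z^k)/(t_k\hat z^k)=-q_k/t_k+o(1)$. So (6) gives (11) up to $o(1)$. Finally, $e^{k+1}=(1-t_k)\hat e^k+O(\hat\tau_k^2)$ gives (10) up to $o(1)$. A diagonal limit of shifts of the run is an exact solution, and Theorem 3.2 ensures that $d_k\ne0$ and $p_k>0$. □

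We next construct periodic solutions of (9)–(11).

**Lemma 4.2** *Let $\sigma\ne1/2$, $t_k\equiv\rho$, and let $\mu_k>0$ have period $N$. Then, in some dimension, there are $z^*>0$, a vector $d>-1$ with $q_1>\rho$, and an $N$-periodic sequence $y_k$ satisfying (9)–(11) with $H=\mathbb Rd$ and $d_k\equiv d$.*

*Proof.* Write $\chi=\chi_k$. By a *coordinate* we mean scalars $z>0$ and $d>-1$ together with an $N$-periodic real sequence satisfying

$$zy_{k+1}=-\chi\mu_kf_k,\qquad f_k=py_k^2+2d.\tag{13}$$

Its *contribution* is the vector $(P_k,Q_k)_{k=1}^N\in\mathbb R^{2N}$ given by

$$P_k=df_k,\qquad Q_k=q\big[(2+y_k^2/\chi^2)q-\rho(y_k^2/\chi^2+\gamma)\big]=\psi(d)f_k+\psi_0(d).$$

Here $\psi(d)=q(q-\rho)/(p\chi^2)$, and $\psi_0$ depends only on $d$. Conditions (9) and (11) say that the contributions of all coordinates sum to zero.

The implicit function theorem, applied to (13), gives two smooth families of coordinates.

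(i) For $d>-1$ and large $z$, there is a solution with $y_k\to0$ as $z\to\infty$. In this limit, $P_k=2d^2$ and $Q_k=q(2q-\rho\gamma)$.

(ii) For $-1<d<0$, any choice of signs, and small $z$, there is a solution with $y_k\to\pm\sqrt{-2d/p}$ as $z\to0$. By (13), the $f_k$ tend to zero and can be given any prescribed signs.

Let $\Lambda=\sum_k(\alpha_kP_k+\alpha_k'Q_k)$. We claim that all coefficients vanish if $\Lambda$ is nonpositive on both families, or if it is locally constant on both.

In either case, the expansion of the limit in (i) at $d=0$ gives $\sum\alpha_k'=0$, because $\gamma\ne0$. On (ii) we then have $\Lambda=\sum_k(\alpha_kd+\alpha'_k\psi(d))f_k$. This tends to zero with $z$, so it is nonpositive in both cases. Since the signs of the $f_k$ are arbitrary, $\alpha_kd+\alpha_k'\psi(d)=0$ for all $k$ and all $d\in(-1,0)$. The functions $d$ and $\psi$ are linearly independent, and the claim follows.

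Let $\Sigma$ be the set of finite sums of contributions. By the first case of the claim, the contributions generate $\mathbb R^{2N}$ as a convex cone, and hence finitely many of them do. Rounding the coefficients shows that every point is within a fixed distance of $\Sigma$.

By the second case, the tangent vectors of the families span $\mathbb R^{2N}$. So $\Sigma$ contains a ball, by the inverse function theorem. Being closed under addition, it contains arbitrarily large balls. These two facts and $\Sigma+\Sigma\subset\Sigma$ imply $\Sigma=\mathbb R^{2N}$.

Now take a first coordinate from (i) with $q>\rho$, and cancel its contribution by an element of $\Sigma$. □

The following theorem turns these solutions into runs of the algorithm.

**Theorem 4.3** *Let $\rho,\sigma\in(0,1)$, where $\sigma\ne1/2$ and $\log(1-\sigma\rho)/\log\rho$ is rational. Then there is an $n$ with the following property. For every sufficiently large $\beta$, there are a strictly primal-dual feasible linear program in $n$ variables and a start $(w^0,\tau_0)\in\mathcal N$ such that Algorithm 2.1 with $\varphi^{FB}$ and $\sigma_k\equiv\sigma$ satisfies (A) and $\tau_{k+1}\asymp\tau_k^2$.*

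*Proof. The linear program.* Choose $N\ge1$ with $(1-\sigma\rho)^N\in\rho^{\mathbb Z}$. There is an $N$-periodic sequence $\pi_k\in(\rho,1)$ with $\pi_{k+1}/\pi_k\in(1-\sigma\rho)^{-1}\rho^{\mathbb Z}$, since only finitely many values of $\pi_0$ lead to an endpoint of the interval. The numbers $\mu_k=\pi_k/\pi_{k-1}^2$ satisfy (12) with $t_k\equiv\rho$.

Take the coordinates $1,\dots,n-1$ from Lemma 4.2, and add one more with

$$d_n=0,\qquad z_n^*=\chi^2\beta,\qquad\hat y_{k,n}=-\beta\pi_k.$$

Then (9)–(12) hold. The first $n-1$ coordinates do not depend on $\beta$, so for large $\beta$

$$\rho\beta<\|\hat y_k\|<\beta\quad\text{for all }k.\tag{14}$$

Let $A=(A',0)$, where $A'$ has full row rank and kernel spanned by $(z_i^*d_i)_{i<n}$. Put $b=A'(z_i^*)_{i<n}$ and $c=(0,\dots,0,z_n^*)^T$. With $z=(x_1,\dots,x_{n-1},s_n)$ and $e=(s_1,\dots,s_{n-1},x_n)$, the linear equations in (1) become

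$$z=z^*(1+\xi d)\quad(\xi\in\mathbb R),\qquad(z^*d)^Te=0.$$

So $(z^*,0)$ is a strictly complementary solution. We have $d_1>0$, and $\sum_id_if_{k,i}=0$ forces some $d_i<0$. Hence there are feasible points with $z>0$ and $e>0$.

*The trajectory.* For a large integer $\ell_0$, define

$$\tau_0=2\mu_0\rho^{\ell_0},\qquad\hat\tau_k=\frac{\tau_k^2}{2\mu_k},\qquad\tau_{k+1}=(1-\sigma\rho)\hat\tau_k.$$

By (12) and induction, $\hat\tau_k/\tau_k\in\rho^{\mathbb Z}$. Consider the predictor and corrector with these prescribed parameters and stepsize $\rho$.

In each step, $\Delta\xi$ is determined by (5) or (6) and $(z^*d)^Te^+=0$. This is a scalar linear equation whose coefficient remains nonzero at $\tau=0$. Hence one iteration acts on $(\xi,y)$, where $y=e/\tau\perp z^*d$, by a map that is analytic in $(\xi,y,\tau)$ near $(0,y_k,0)$. By (9)–(11), at $\tau=0$ it sends $(0,y_k)$ to $(0,y_{k+1})$, passing through $\xi=1$.

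After composing $N$ iterations, the deviations $v_j$ from $(0,y_0)$ obey

$$v_{j+1}=Bv_j+g(v_j,\tau_{jN}),$$

with a matrix $B$ and an analytic $g$ satisfying $g(0,0)=0$ and $g_v(0,0)=0$.

We use the classical Lyapunov–Perron argument. Choose $r\in(0,1)$ different from the moduli of the eigenvalues of $B$, and give sequences the norm $\sup_jr^{-j}\|v_j\|$. The operator $v\mapsto(v_{j+1}-Bv_j)_{j\ge0}$ has a bounded right inverse $\mathcal S$. It is obtained by summing forward on the spectral subspace inside the circle of radius $r$, and backward on the one outside. For large $\ell_0$, the sequence $(\tau_{jN})_j$ has norm $\tau_0$, and $v\mapsto\mathcal S(g(v_j,\tau_{jN}))_j$ is a contraction of a small ball. Its fixed point is a trajectory with $\|v_j\|\lesssim\tau_0r^j$.

*The algorithm follows this trajectory.* Let $\ell_0$ be large. The start lies in $\mathcal N$ by (2), (14) and $\chi<1$. By (2) and (14), the predictor's test is passed by all parameters in $[\hat\tau_k,\tau_k]$ and failed by $\rho\hat\tau_k$. So the algorithm selects $\hat\tau_k$.

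A full corrector step would bring $z_1$ close to $z_1^*p_1(1-q_1/\rho)<0$, whereas the stepsize $\rho$ brings $z$ close to $z^*$. By Lemma 2.3(b), $t_k=\rho$. Finally, $e^k$ and $\hat e^k$ never vanish, and $(z^k,e^k)\to(z^*,0)$. □

For each $\rho$, the values of $\sigma$ covered by this theorem are dense in $(0,1)$. For $\rho=0.9$ they include $1/9$ and $(1-0.9^6)/0.9=0.5206\ldots$

## 5 Nonresonant parameters

Call $(\sigma,\rho)$ *resonant* if some nonempty product of factors $1-\sigma\rho^j$ with $j\ge1$, repetitions allowed, lies in $\rho^{\mathbb Z}$. For fixed $\rho$, only countably many $\sigma$ are resonant.

Nonresonance and (12) exclude periodic solutions of the limit system. To exclude all the solutions in Lemma 4.1, we first use them to produce a solution with $\mu_k\to0$. This solution need not come from a run of the algorithm.

We use standard facts about real algebraic sets [1, Chaps. 2 and 3]. Such a set has finitely many irreducible components. A rational map without real poles does not increase the dimension of the Zariski closure. A proper algebraic subset of an irreducible set has smaller dimension, so countably many such subsets cannot cover it.

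**Lemma 5.1** *Let $(\sigma,\rho)$ be nonresonant, and suppose that alternative (b) of Theorem 3.2 holds. Then the limit system has a solution indexed by $k\ge0$ with the following properties.*

(a) *The sequences $t_k$ and $\mu_{k+1}/\mu_k$ are periodic, and $\mu_k\to0$.*

(b) *There are $t,t'\in\{\rho,\rho^2,\dots\}$ and $K\in\rho^{\mathbb Z}$, with $(K,t')\ne(1,t)$, such that for infinitely many $k$ we have $t_k=t$ and (11) also holds with $(\hat y_k^2,t_k)$ replaced by $(K\hat y_k^2,t')$.*

*Proof.* Let $X_k=(y_k,\mu_k,t_k)$, $k\in\mathbb Z$, be the solution from Lemma 4.1. The $t_k$ lie in a finite set $T$. Each $X_{k+1}$ is the image of $X_k$ under one of finitely many maps

$$R_{j,t'}(y,\mu,t)=\Big(-\frac{1-t}{1-\sigma t}\,\frac{\mu f(y)}{z^*},\ (1-\sigma t)\rho^j\mu,\ t'\Big).$$

These maps are rational without poles on $\mathbb R^{n+1}\times T$.

Let $Z$ be the Zariski closure of the set of all $X_k$. Condition (11), multiplied by $\prod p_i^2$, holds on $Z$. On each irreducible component of $Z$, the variable $t$ is constant, and $\mu\|d\|^2\prod p_i$ does not vanish identically.

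Form a finite directed graph on the components of maximal dimension. Draw an edge from $V$ to $W$ with label $(j,t')$ if $R_{j,t'}(V)$ is a dense subset of $W$. Its *multiplier* is $(1-\sigma t)\rho^j$, where $t$ is the value on $V$.

This graph has arbitrarily long paths that follow stretches of the sequence $X_k$. To see this, fix $l$ and classify the indices $k$ by the maps used between $X_k$ and $X_{k+l}$, and by a choice of components $V_0,\dots,V_l$ containing these points. For one of the finitely many classes, the closure of the points $X_{k+l}$ has dimension $\dim Z$. The same then holds for the points $X_{k+i}$ for each $i\le l$. These points are therefore dense in $V_i$, and $V_0,\dots,V_l$ is a path.

Since $\mu_k\asymp1$, the products of the multipliers along all subpaths of these paths lie in a fixed compact subset of $(0,\infty)$. Some strongly connected component of the graph contains arbitrarily long subpaths. Decompose them into simple cycles and a remainder of bounded length. By nonresonance no cycle has product 1. Hence this component contains a simple cycle with product less than 1 and another with product greater than 1. In particular, some vertex of the first cycle has a second outgoing edge, necessarily with a different label.

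Now run periodically through the first cycle. All its maps have dense image. After discarding countably many proper algebraic subsets, we can therefore choose a real initial point whose orbit never meets $\{\mu\|d\|^2\prod p_i=0\}$. Changing the signs of all $\mu_k$ and $y_k$ if necessary, we obtain a solution satisfying (a).

At the vertex with two outgoing edges, both images of the current point lie in $Z$. They have the same $y$, and their values of $\mu$ differ by a factor in $\rho^{\mathbb Z}$. This gives (b). □

The next two lemmas concern the solution from Lemma 5.1. We write $z$ for $z^*$ and put

$$\nu_k=\chi_k\mu_k,\qquad a_k=|y_k|/z,\qquad\omega_k=2+y_k^2.$$

Then $\nu_k$ is comparable to a geometric sequence tending to zero, and

$$a_{k+1}=\nu_k\,|a_k^2p_k+2d_k/z^2|.\tag{15}$$

**Lemma 5.2** *We have $d_k\to0$. The indices split into sets $S$, $E_0$ and $E_1$ such that $a_k\to0$ on $S$, $\nu_ka_k\asymp1$ on $E_0$, and $\nu_ka_k$ grows doubly exponentially on $E_1$. With $E=E_0\cup E_1$,*

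$$a_{k+1}=(1+o(1))\nu_ka_k^2\ \text{ on }E,\qquad\|d_k\|\lesssim\|d_{k,E}\|+\|y_{k,S}\|^2.\tag{16}$$

*Proof.* Projections onto a fixed subspace with positive diagonal weights are bounded independently of the weights [11]. So $d_k$ is bounded, and $a_{k+1}\lesssim\nu_k(a_k^2+1)$.

If $\liminf\nu_ka_{k,i}=0$, this inequality gives first $\nu_ka_{k,i}\to0$ and then $a_{k,i}\to0$. Let $S$ be the set of these indices and $E$ its complement. On $E$ we have $a_k\gtrsim1/\nu_k$, and (15) gives

$$a_{k+1}=(1+o(1))\nu_ka_k^2|p_k|.\tag{17}$$

Suppose that $J=\{i\in E:d_{k,i}\not\to0\}$ is nonempty. Consider the linear system

$$g\in H,\qquad g_{E\setminus J}=0,\qquad\min(0,d_k)\le g\le\max(0,d_k).$$

It has a fixed matrix and the solution $g=0$, and $d_k$ violates it by $o(1)$. By Hoffman's error bound [8], it has solutions $g_k=d_k+o(1)$.

We test (9) and (11) with $g_k$. Each component of $g_k/p_k$ is the corresponding component of $q_k$ times a factor in $[0,1]$. Moreover, $q(2q-t\gamma)$ and $q(q-t)$ are bounded below. Omitting the index $k$, we obtain

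$$\sum_Jy_i^2p_ig_i=O(1),\qquad\sum_J\frac{\hat y_i^2}{p_i^2}\,g_i(d_i-tp_i)\le O(1).$$

On $J$ we have $\hat y^2/p^2=(1+o(1))\mu^2z^2a^4\to\infty$.

Write $\langle v\rangle=\sum_Jz_i^2v_i$ and $\tilde a_k=a_{k,J}/\|a_{k,J}\|_\infty$. Every accumulation point $(a,d,t)$ of $(\tilde a_k,d_{k,J},t_k)$ then satisfies $\langle a^2pd\rangle=0$ and $\langle a^4d(d-tp)\rangle\le0$. Since $p^2=1+2pd-d^2$, this implies

$$\langle a^2p^2\rangle=\langle a^2\rangle-\langle a^2d^2\rangle,\qquad\langle a^4p^2\rangle\ge\langle a^4\rangle>0.$$

Define $F(a)=\langle a\rangle^2/\langle a^2\rangle$. The Cauchy–Schwarz and Hölder inequalities give

$$F(a^2|p|)\le\frac{\langle a^2\rangle\langle a^2p^2\rangle}{\langle a^4p^2\rangle}\le\frac{\langle a^2\rangle^2}{\langle a^4\rangle}\le F(a).\tag{18}$$

Equality throughout forces $a\in\{0,1\}^J$ and $d=0$ on the support of $a$. By (17), $\tilde a_{k+1}$ tends to a multiple of $a^2|p|$ along the same subsequence.

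It follows that $F(\tilde a_k)$ converges. Otherwise it would cross upwards, infinitely often, a level outside the finite set of values of $F$ on nonzero 0–1 vectors. An accumulation point of these crossings would give equality in (18) at that level, which is impossible.

Hence equality holds at every accumulation point. Thus $\tilde a_k$ approaches a finite set and $\tilde a_{k+1}-\tilde a_k\to0$, so $\tilde a_k$ converges. On the support of its limit we have $d_k\to0$, contradicting the definition of $J$. Therefore $d_{k,E}\to0$.

Choose $h\in H$ with $h_E=0$ and $\|h-d_k\|\lesssim\|d_{k,E}\|$. Testing (9) with $h$ gives the inequality in (16), so $d_k\to0$. The other part of (16) follows from (17). It shows that $\nu_{k+1}a_{k+1}\asymp(\nu_ka_k)^2$ on $E$, which gives the splitting into $E_0$ and $E_1$. □

In particular, $\omega_{k+j}\gtrsim\omega_k$ uniformly in $j\ge0$. We define

$$\|h\|_k^2=\sum_i\omega_{k,i}h_i^2,\qquad M_k=\|d_k\|_k,\qquad N_k=\|d_k\|_{k+1},$$

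so that $0<M_k\lesssim N_k$. Multiply (11) by $\chi_k^2/t_k$, use $1/p=1-q$, and add $f_{k+1}$. The result is

$$\omega_{k+1}d_{k+1}+D_kd_k-\chi_k^2\gamma\ \perp\ H,\tag{19}$$

where

$$D_k=\frac1{p_k}\Big[y_{k+1}^2\Big(1+\frac1{t_kp_k}\Big)+\chi_k^2\Big(\gamma+\frac2{t_kp_k}\Big)\Big].$$

Since $p_k\to1$ and $\gamma>-2$, for large $k$ we have

$$0<D_k\asymp\omega_{k+1},\qquad D_k=(1+1/t_k+o(1))\omega_{k+1}+O(1).$$

Call a sequence *negligible* if it is $O(r^k)$ for every $r>0$.

**Lemma 5.3** *The sequence $M_k$ is negligible.*

*Proof.* We first show that $M_k$ is bounded. Testing (19) with $d_k$ and using $1+1/t_k>2$ gives, for large $k$,

$$2N_k\le M_{k+1}+O(1).\tag{20}$$

For nonempty $J\subset E$, put $a_k^J=\min_{i\in J}a_{k,i}$. By (16) and (20),

$$M_{k+1}+O(1)\ge(2-o(1))\frac{a^J_{k+1}}{a^J_k}\Big(\sum_Jy_{k,i}^2d_{k,i}^2\Big)^{1/2}.\tag{21}$$

Suppose that $M_k$ is unbounded. Then $E\neq\emptyset$, and for $J=E$ the sum in (21) is $M_k^2-o(1)$. Hence $M_{k+1}/a^E_{k+1}\ge\frac32M_k/a_k^E$ whenever $k$ and $M_k$ are large. Since $a^E_{k+j}\gtrsim a^E_k$, induction gives $M_k\to\infty$.

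The Cauchy–Schwarz inequality, (16) and (20) now yield

$$M_k^4\lesssim\|d_k\|^2\sum_Ey_{k,i}^4d_{k,i}^2\lesssim\|d_k\|^2M_{k+1}^2/\nu_k^2.$$

For each $i\in E$, the ratio $r_k=M_k/a_{k,i}$ therefore satisfies $r_{k+1}/r_k^2\to\infty$. So it tends to $0$ or to $\infty$. Let $J$ be the set of $i\in E$ for which it tends to $0$. All other indices contribute $o(M_k^2)$ to $M_k^2$. Hence $J\ne\emptyset$, and (21) shows that $M_k/a_k^J$ eventually increases. This contradicts the definition of $J$. Thus $M_k$ is bounded, and by (20) so is $N_k$.

On $E_1$, the ratio $\omega_k/\omega_{k+1}$ is negligible, and hence so is $\omega_kd_k^2$. On the other indices, $\omega_k$ grows at most geometrically. It therefore suffices to show that $d_k$ is negligible.

Put $\varepsilon_k=\sup_{j\ge k}\|d_j\|$ and $\eta_k=\sup_{j\ge k}\|y_{j,S}\|$. Below, $\delta_k$ denotes various negligible sequences. We claim that

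$$\|d_{k,E_0}\|\le o(\varepsilon_k+\eta_k)+\delta_k.\tag{22}$$

Assume that $E_0\ne\emptyset$. On $E_0$ we eventually have $y_k=-za_k$ and $a_{k+1}=\nu_ka_k^2(1+O(\varepsilon_k))$. For $i,j\in E_0$, the bounded sequence $l_k=\log(a_{k,i}/a_{k,j})$ satisfies $l_{k+1}=2l_k+O(\varepsilon_k)$. Solving backwards gives $l_k=O(\varepsilon_k)$. Thus $a_k=\bar a_k(1+v_k)$ on $E_0$, with scalars $\bar a_k\to\infty$ and $v_k=O(\varepsilon_k)$.

Let $H_1=\{h\in H:h_{E_1}=0\}$, and let $\langle\cdot\rangle$ now be the sum over $E_0$ with weights $z_i^2$. For $k\geq1$, both $zy_k$ and $f_k$ are orthogonal to $H$. Dividing these relations by $\bar a_k$ and $\bar a_k^2$, we find for $h\in H_1$

$$\langle(1+v_k)h\rangle=o(\eta_k)\|h\|,\qquad\langle(1+v_k)^2(1+d_k)h\rangle=o(\varepsilon_k+\eta_k)\|h\|.$$

Letting $k\to\infty$ shows that $\langle h\rangle=0$ on $H_1$. Subtracting twice the first relation from the second then gives $\langle d_kh\rangle=o(\varepsilon_k+\eta_k)\|h\|$. Choose $h=h_k\in H_1$ with $h_k-d_k$ negligible. This proves (22).

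From (16) and (22) we get $\varepsilon_k\le o(\eta_k)+\delta_k$. By (15), $\eta_{k+1}=o(\varepsilon_k+\eta_k)$. Hence $\eta_{k+1}\le o(\eta_k)+\delta_k$. So $\eta_k$ is negligible, and therefore so is $\varepsilon_k$. □

We can now exclude order two.

**Theorem 5.4** *Let Algorithm 2.1 use $\varphi^{FB}$ and $\sigma_k\equiv\sigma$, and let it satisfy (A). Suppose that $(\sigma,\rho)$ is nonresonant and that $\rho$ is rational or transcendental. Then $\tau_{k+1}=O(\tau_k^4)$. If $\sigma\ge1/2$, then $\tau_{k+1}\asymp\tau_k^4$.*

*Proof.* By Theorem 3.2, it suffices to show that the solution in Lemma 5.1 cannot exist. Let $\Gamma(h)=\gamma\sum h_i$, and let $G_k$ be the norm of $\Gamma$ on $(H,\|\cdot\|_{k+1})$. From (19),

$$M_k\lesssim N_k\lesssim M_{k+1}+G_k,\qquad G_k\lesssim M_{k+1}+N_k.\tag{23}$$

If $\Gamma=0$ on $H$, then $M_{k+1}\gtrsim M_k>0$, contradicting Lemma 5.3. So assume that $G_k>0$.

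Testing (19) with a fixed $h\in H_1$ and letting $k\to\infty$ shows that $\Gamma=0$ on $H_1$. Given $h\in H$, choose $h'\in H$ with $h'_{E_1}=h_{E_1}$ and $\|h'\|\lesssim\|h_{E_1}\|$. Then $\Gamma(h')=\Gamma(h)$. The weights on $E_1$ dominate all others, so

$$\|h'\|_{k+1}^2\lesssim\sum_{E_1}\omega_{k+1,i}h_i^2=o(\|h\|_{k+2}^2).$$

This proves $G_{k+1}=o(G_k)$. Iterating the first part of (23) forward and using Lemma 5.3, we get $M_k\lesssim G_k$. Hence $M_{k+1}=o(G_k)$, and the second part of (23) gives

$$M_{k+1}=o(N_k).$$

We also have $\|d_{k,E}\|=o(N_k)$, since the weights on $E$ tend to infinity. Test (19) with an $h\in H$ such that $h_E=0$ and $\|h-d_k\|\lesssim\|d_{k,E}\|$. This gives

$$\|d_k\|\lesssim\|d_{k,E}\|+\|d_{k+1}\|=o(N_k).$$

Now let $k$ run through the indices in Lemma 5.1(b), and put $U=\sum_i\hat y_{k,i}^2q_{k,i}^2=(1+o(1))N_k^2/\chi_k^2$. Testing first (19) and then (11) with $d_k$ yields

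$$\gamma\sum_iq_{k,i}=(1+1/t+o(1))U,\qquad\sum_i\hat y_{k,i}^2q_{k,i}=(-1+o(1))U.$$

Test the second version of (11), from Lemma 5.1(b), with $d_k$, and divide by $U$. In the limit, $K=-t'K+t'(1+1/t)$, that is,

$$\frac{1+t}{1+t'}=\frac{Kt}{t'}\in\rho^{\mathbb Z}.$$

Write $t=\rho^i$ and $t'=\rho^j$. If $\rho$ is transcendental, this relation forces $i=j$. If $\rho=P/Q$ in lowest terms, then $P^i+Q^i$ and $P^j+Q^j$ are coprime to $PQ$. They must therefore be equal, and again $i=j$. Hence $t'=t$ and $K=1$, contradicting Lemma 5.1(b). □

This covers the parameters used for the computations in [5].

**Corollary 5.5** *With $\varphi^{FB}$, $\rho=0.9$ and $\sigma_k\equiv1/2$, every run of Algorithm 2.1 satisfying (A) has $\tau_{k+1}\asymp\tau_k^4$.*

*Proof.* For $j\ge1$, neither the numerator nor the denominator of $1-\rho^j/2=(2\cdot10^j-9^j)/(2\cdot10^j)$ is divisible by 3. A nonempty product of these numbers can therefore equal $\rho^l$ only if $l=0$. But the product is less than 1. So $(1/2,0.9)$ is nonresonant. □

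## 6 Concluding remarks

Under (A), the exponent 2 in [5, Theorem 3.8] can be replaced by 4, and by 5 when $\sigma_k\equiv1/2$. For constant $\sigma$, no linear program allows more. The quadratic statement also holds for the Fischer–Burmeister function, and there it is best possible as a statement about all parameters. None of the upper bounds needs $\beta>2\sqrt n$.

All these results are asymptotic and assume exact arithmetic. The starting points in Theorem 4.3 are specially constructed, and we do not claim that they form an open set. For $\varphi^{FB}$, we have not determined the worst case for the parameters covered by neither Theorem 4.3 nor Theorem 5.4, or whether individual runs with $\sigma<1/2$ can exceed order four.

## References

1. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
2. Burke, J., Xu, S.: A non-interior predictor-corrector path following algorithm for the monotone linear complementarity problem. Math. Program. **87**, 113–130 (2000)
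3. Chen, X., Qi, L., Sun, D.: Global and superlinear convergence of the smoothing Newton method and its application to general box constrained variational inequalities. Math. Comp. **67**, 519–540 (1998)
4. Dai, Y.-H., Diao, R., Liu, X.-W., Zhang, R.-J.: Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming. arXiv:2604.04376 (2026)
5. Engelke, S., Kanzow, C.: Improved smoothing-type methods for the solution of linear programs. Numer. Math. **90**, 487–507 (2002)
6. Engelke, S., Kanzow, C.: Predictor-corrector smoothing methods for linear programs with a more flexible update of the smoothing parameter. Comput. Optim. Appl. **23**, 299–320 (2002)
7. Fischer, A.: A special Newton-type optimization method. Optimization **24**, 269–284 (1992)
8. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards **49**, 263–265 (1952)
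9. Huang, Z.-H., Qi, L., Sun, D.: Sub-quadratic convergence of a smoothing Newton algorithm for the P₀- and monotone LCP. Math. Program. **99**, 423–441 (2004)
10. Kanzow, C.: Some noninterior continuation methods for linear complementarity problems. SIAM J. Matrix Anal. Appl. **17**, 851–868 (1996)
11. Stewart, G.W.: On scaled projections and pseudoinverses. Linear Algebra Appl. **112**, 189–193 (1989)
12. Tseng, P.: Error bounds and superlinear convergence analysis of some Newton-type methods in optimization. In: Nonlinear Optimization and Related Topics. Kluwer, Dordrecht (2000)
13. Ye, Y., Anstreicher, K.: On quadratic and O(√n L) convergence of a predictor-corrector algorithm for LCP. Math. Program. **62**, 537–551 (1993)
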